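\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar\epsilon}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Risk Bounds and the Critical Radius for\\ Benign Overfitting in Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
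\maketitle

\begin{abstract}
Chen, Cao and Gu proved that an adversarially trained linear classifier can fit noisy labels from a sub-Gaussian mixture while its standard and adversarial risks stay close to the noise level $\eta$. We determine the rate of this phenomenon and the range of $\ell_p$ perturbations for which it occurs. Given $n$ samples in dimension $d\ge Cn$, with class means $\pm\mu$ and $m$ flipped labels, we bound both risks by $\eta+\exp(-c\min\{n\|\mu\|_2^4/d,\ \|\mu\|_2^2,\ d/m\})$ up to an explicit perturbation radius. The result covers all $p\in[1,\infty]$, every noise level below $1/2$, and arbitrarily strong signals. It holds for the maximum adversarial margin classifier and for every gradient descent iterate, with one extra condition on the iterates when $p<2$ and $\|\mu\|_2^2>d/m$. The exponent is tight for these classifiers once they interpolate. The radius is optimal among all linear interpolators, up to a constant for $1<p<\infty$ and up to $\sqrt{\log d}$ for $p\in\{1,\infty\}$. For Gaussian data with a weak signal, we also find the exact radius at which the adversarial risk jumps from $\eta$ to $1$.
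\end{abstract}

\section{Introduction}

An over-parameterized model may reproduce every label in its training set, including the wrong ones, and still predict well. This is known as benign overfitting \citep{bartlett}. For linear classification it was established by \citet{chatterji} on sub-Gaussian mixtures, where the quantity of interest is the standard risk
\[
R(\theta)=\PP\big[y\,\theta^\top x\le 0\big].
\]

A small standard risk gives no protection against an adversary who perturbs the input. If the perturbation has $\ell_p$ norm at most $\eps$, the relevant quantity is the adversarial risk
\[
R_\eps(\theta)=\PP\big[\,y\,\theta^\top (x+u)\le 0\text{ for some }\|u\|_p\le\eps\,\big],
\]
and the usual way to control it is adversarial training \citep{madry}. \citet{chen} showed that overfitting can be benign for this method too. Let $\pm\mu$ be the class means and $M=\|\mu\|_2$. For small $\eps$ and sufficiently many iterations, they bound both risks by $\eta+\exp(-cM^4/d)$, provided that the noise level $\eta$ is small and $d\ge C\max\{nM^2,n^2\log n\}$.

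That bound does not improve with the sample size, and it does not say at what radius overfitting stops being benign. This paper gives matching upper and lower bounds for both the rate and the radius. Our contributions are as follows.
\begin{itemize}
\item We bound both risks by $\eta+\exp(-cS^2)$, where $S^2$ is of order $\min\{nM^4/d,M^2,d/m\}$ and $m$ is the number of flipped labels (Theorems~\ref{thm:std} and~\ref{thm:adv}). In the regime of \citet{chen}, this gains a factor $n$ in the exponent and a factor of order at least $\sqrt n$ in the radius of the adversarial risk bound. We need only $d\ge Cn$, we allow any $\eta<1/2$ and arbitrarily large $M$, and the bounds hold from the first iteration.
\item We show that the exponent is tight, and that no linear interpolator tolerates a substantially larger radius in the worst case (Theorem~\ref{thm:lower}).
\item For Gaussian data with $nM^2\ll d$, we compute the exact critical radius and the exact constants in the exponents (Theorem~\ref{thm:sharp}). Just above this radius, the adversarial training error is zero and the standard risk tends to $\eta$, but the adversarial risk tends to $1$.
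\item For Gaussian data and $p\ge2$, we show that the maximum adversarial margin classifier retains the standard risk bound $\eta+\exp(-cS^2)$ even at radii that let the adversary exchange the two classes (Theorem~\ref{thm:large}).
\end{itemize}

\noindent\textbf{Notation.} The exponents $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. We put $\kappa_p=\max\{1,d^{1/2-1/p}\}$, so that $\|u\|_2\le\kappa_p\|u\|_p$ and $\|u\|_q\le\kappa_p\|u\|_2$ on $\RR^d$. The Euclidean radius of the perturbation set is $\beps=\kappa_p\eps$. We write $g\sim N(0,I_d)$, $\omega_s=\EE\|g\|_s$, and $\Phi$ for the standard normal distribution function. Recall that $\omega_s\ge\sqrt{2/\pi}\,d^{1/s}$, $\omega_s=O(\sqrt s\,d^{1/s})$, $\omega_\infty=O(\sqrt{\log d})$ and $\omega_q\le\kappa_p\sqrt d$. The probability simplex in $\RR^n$ is $\Sigma_n$. Constants depend only on the parameters $K$ and $\Delta$ introduced below, and in particular not on $p$. In each statement, $C$ is a sufficiently large constant and $c>0$ a sufficiently small one.

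\section{Related Work}

\textbf{Adversarial Training.} The closest work is \citet{chen}, which we compare with ours in Appendix~\ref{app:compare}. It was followed by results for two-layer networks under $\ell_2$ perturbations \citep{wza} and for simplified vision transformers \citep{vit}. \citet{javanmard} and \citet{taheri} derive exact asymptotics for adversarially trained linear classifiers on Gaussian data when $d/n$ has a finite limit. \citet{donhauser} and \citet{hao} exhibit settings in which interpolation harms robustness. The statistical limits of robust Gaussian classification, without an interpolation requirement, are studied by \citet{schmidt}, \citet{bhagoji} and \citet{dan}. Parts (ii) and (iii) of Theorem~\ref{thm:lower} adapt known arguments from that line of work, and we include them to certify our upper bounds.

\medskip\noindent\textbf{Implicit Bias.} On separable data, gradient descent converges in direction to the maximum margin classifier \citep{soudry}. \citet{li} prove the analogue for adversarial training, and \citet{feng} treat large step sizes for the logistic loss. The convergence is logarithmically slow, so we do not pass through it. We instead view each iterate as a weighted average of the data, following the dual viewpoint of \citet{ji}. We also use the classical non-expansiveness of a gradient step, familiar from stability analysis \citep{hardt}.

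\medskip\noindent\textbf{Benign Overfitting.} Without perturbations, the exponent $nM^4/d$ appears in \citet{wt}, \citet{cao} and \citet{frei}. \citet{hashimoto} found the three-term rate $(d/(nM^4)+1/M^2+\eta n/d)^{-1}$ for the maximum margin classifier under independent label flips. Their near-orthogonality condition requires $d$ of order at least $n^2$ for isotropic data. \citet{tsigler} obtain related bounds for ridge regression and minimum norm interpolation. \citet{karhadkar} reach $d=\Omega(n)$ for leaky ReLU networks trained with the hinge loss. Thus the form of our exponent is known at $\eps=0$. We show that adversarial training attains it up to the optimal radius, along the training trajectory and under arbitrary label noise.

\section{Problem Setting and Preliminaries}

We work in the model of \citet{chatterji} and \citet{chen}, rescaled to unit variance. A clean label $\tilde y$ is uniform on $\{\pm1\}$, and $x=\tilde y\mu+\xi$. The vector $\xi\in\RR^d$ is independent of $\tilde y$. Its coordinates are independent, with mean $0$, variance $1$ and sub-Gaussian norm at most $K$. The observed label $y\in\{\pm1\}$ may depend on $(x,\tilde y)$ in any way, subject to $\PP[y\ne\tilde y]\le\eta$. By the \emph{Gaussian model with independent flips} we mean the special case in which $\xi\sim N(0,I_d)$ and the label is flipped with probability $\eta$, independently of $(x,\tilde y)$.

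Given $n$ independent samples, let $z_i=y_ix_i$ and $\bar z=n^{-1}\sum_iz_i$. Let $Z$ and $\Xi$ be the $n\times d$ matrices with rows $z_i^\top$ and $y_i\xi_i^\top$. Put $\cN=\{i:y_i\ne\tilde y_i\}$ and $m=|\cN|$, with the convention $1/m=\infty$ if $m=0$. For $\lambda\in\Sigma_n$,
\begin{equation}\label{eq:split}
Z^\top\lambda=a(\lambda)\mu+\Xi^\top\lambda,\qquad a(\lambda)=1-2\sum_{i\in\cN}\lambda_i .
\end{equation}

The adversarial exponential loss is
\[
L(\theta)=\sum_{i=1}^n\max_{\|u\|_p\le\eps}e^{-y_i\theta^\top(x_i+u)}=\sum_{i=1}^n e^{-z_i^\top\theta+\eps\|\theta\|_q}.
\]
Adversarial training by gradient descent starts from $\theta_0=0$ and iterates
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t+\alpha_t\sum_{i=1}^n(z_i-\eps u_t)\,e^{-z_i^\top\theta_t+\eps\|\theta_t\|_q},
\end{equation}
where $u_t$ is any subgradient of $\|\cdot\|_q$ at $\theta_t$. In particular $\|u_t\|_p\le1$.

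We define $\theta_\infty$ as the point of least Euclidean norm in the compact convex set
\[
Q=\{Z^\top\lambda-e:\ \lambda\in\Sigma_n,\ \|e\|_p\le\eps\}.
\]
The adversarial margin of a unit vector $\theta$ is $\min_iz_i^\top\theta-\eps\|\theta\|_q=\min_{v\in Q}\theta^\top v$. Hence, when $\theta_\infty\neq0$, its direction is the unique \emph{maximum adversarial margin classifier}, and its margin is $\|\theta_\infty\|_2$. Throughout, $t$ ranges over $\{1,2,\dots\}\cup\{\infty\}$. We say that $\theta$ \emph{interpolates} if $z_i^\top\theta>0$ for all $i$.

\section{Main Results}

The following three assumptions are in force throughout, except in parts (ii)--(iv) of Theorem~\ref{thm:lower}, which need only the first.

\begin{assumption}\label{as:noise}
The noise level satisfies $\eta\le1/2-2\Delta$ for a constant $\Delta\in(0,1/4]$.
\end{assumption}

\begin{assumption}\label{as:dim}
For a given $\delta\in(0,1)$, we have $n\ge C\log(2/\delta)$ and $d\ge Cn$.
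\end{assumption}

Neither assumption places an upper bound on $M=\|\mu\|_2$.

\begin{assumption}\label{as:step}
With $B=\max_i\|x_i\|_2$, the step sizes satisfy $0<\alpha_sL(\theta_s)\le1/(CB^2)$ for all $s\ge0$.
\end{assumption}

The algorithm can always enforce this condition, since it knows $L(\theta_s)$ before it chooses $\alpha_s$. Constant step sizes are treated in Proposition~\ref{prop:fit}. The condition plays no role for $t=\infty$.

Our bounds are expressed through an exponent and a radius,
\begin{equation}\label{eq:S}
S^2=\min\Big\{\frac{nM^4}{d+nM^2},\ \frac dm\Big\},\qquad
\eps^\star=\min\Big\{\frac{M}{\kappa_p},\ \frac{\sqrt n\,M^2}{\omega_q},\ \frac{d^{1/p}}{\sqrt m}\Big\}.
\end{equation}
We also put $\rho_t=\beps$ for finite $t$ and $\rho_\infty=d^{1/2-1/p}\eps$. Thus $\rho_\infty\le\beps$, with equality when $p\ge2$.

\begin{theorem}[Standard Risk]\label{thm:std}
Let $p\in[1,\infty]$ and $\eps\|\mu\|_q\le M^2/C$. With probability at least $1-\delta$, for every $t$ such that
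\begin{equation}\label{eq:H}
\rho_t\le\frac1C\sqrt{\frac dm}\qquad\text{and}\qquad M\ge C\min\Big\{1+\rho_t\sqrt{n/d},\ \sqrt{\log(n/\delta)}\Big\},
\end{equation}
we have $\theta_t\ne0$ and
\[
R(\theta_t)\le\eta+\exp\Big(-c\min\Big\{\frac{nM^4}{d+nM^2+n\rho_t^2},\ \frac dm\Big\}\Big).
\]
\end{theorem}

\begin{theorem}[Adversarial Risk]\label{thm:adv}
Let $p\in[1,\infty]$ and $M\ge C$. With probability at least $1-\delta$, if $\eps\le\eps^\star/C$, then $\theta_t\ne0$ and
\[
R(\theta_t)\le R_\eps(\theta_t)\le\eta+\exp(-cS^2)
\]
for $t=\infty$. The same holds simultaneously for all finite $t\ge1$ if also $\beps\le C^{-1}\sqrt{d/m}$. This last condition follows from $\eps\le\eps^\star/C$ whenever $p\ge2$ or $M^2\le d/m$.
\end{theorem}

\begin{remark}
Take $d=n^3$ and $M^2=n^{5/4}$, which lies in the regime of \citet{chen}. Their exponent $M^4/d$ tends to $0$, whereas $S^2$ is of order $\sqrt n$. Our proofs use the training labels only through the inequality $m\le(1/2-\Delta)n$. The flipped labels may therefore be chosen after the whole sample has been seen.
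\end{remark}

Since $\theta_\infty\ne0$ in both theorems, this classifier has zero adversarial training error. The iterates overfit as well.

\begin{proposition}[Overfitting in Finite Time]\label{prop:fit}
Let $M\ge C$ and $\Gamma=\min\{M+\sqrt{d/n},\sqrt{d/m}\}$. With probability at least $1-\delta$, if $\beps\le\Gamma/C$, then every constant step size $0<\alpha\le1/(CnB^2)$ satisfies Assumption~\ref{as:step}, and
\[
L(\theta_t)\le(1/n+c\alpha\Gamma^2t)^{-1}\qquad\text{for all finite }t.
\]
In particular, the adversarial training error is zero once $t\ge1/(c\alpha\Gamma^2)$.
\end{proposition}

This covers the full range of Theorem~\ref{thm:adv} for finite $t$. We next show that the exponent and each of the three terms of $\eps^\star$ are needed.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Consider the Gaussian model with independent flips, and let $k\ge1$ and $M_0>0$.
\begin{enumerate}
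\item[(i)] With probability at least $1-\delta$, every interpolating $\theta_t$ that satisfies the conditions of Theorem~\ref{thm:std} and $\rho_t\le(M+\sqrt{d/n})/C$ has $R(\theta_t)\ge\eta+c\exp(-36S^2)$.
\item[(ii)] If $\eps\ge M_0/\kappa_p$, there is a $\mu$ with $\|\mu\|_2=M_0$ for which every classifier has adversarial risk at least $1/2$.
\item[(iii)] If $\eps\ge k\sqrt nM_0^2\omega_p/d$, then for every learning algorithm there is a $\mu$ with $M_0/2\le\|\mu\|_2\le2M_0$ for which its expected adversarial risk is at least $\frac12-\frac1{2k}-2e^{-cd}$.
\item[(iv)] Fix any $\mu$, and condition on a value $m\ge1$ with $\eps\ge k\omega_p/\sqrt m$. With probability at least $1-1/k$, every interpolating $\theta\in\RR^d$ has $R_\eps(\theta)\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $k$, the radii in (ii)--(iv) differ from the three terms of $\eps^\star$ by factors of order $1$, $\omega_p\omega_q/d$ and $\omega_p/d^{1/p}$. These are bounded in terms of $p$ alone if $1<p<\infty$, and they are $O(\sqrt{\log d})$ if $p\in\{1,\infty\}$. Up to these factors, and in the worst case over means with norm of order $M$, no method that outputs a linear interpolator is more robust than $\theta_\infty$.
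\end{remark}

When the signal is weak, the transition can be located exactly.

\begin{theorem}[Exact Critical Radius]\label{thm:sharp}
Consider the Gaussian model with independent flips and fixed $\eta<1/2$. Let $n\to\infty$ with $nM^2/d\to0$ and $nM^4/d\to\infty$, and put
\[
S_0=(1-2\eta)\sqrt{\frac nd}\,M^2,\qquad \eps_c=(1-2\eta)\frac{\sqrt n\,M^2}{\omega_q}.
\]
Suppose $\eps/\eps_c\to\chi\in[0,\infty)$. If $p<2$, suppose also that $\eps=o(M)$. Then $\theta_\infty$ has zero adversarial training error with probability tending to one, and
\begin{align*}
R(\theta_t)&=\eta+\exp\big(-(1+o(1))S_0^2/2\big),\\
R_\eps(\theta_t)&=\begin{cases}\eta+\exp\big(-((1-\chi)^2+o(1))S_0^2/2\big)&\text{if }\chi<1,\\ 1-o(1)&\text{if }\chi>1.\end{cases}
\end{align*}
The $o(1)$ terms tend to zero in probability, uniformly over $1\le t\le\infty$.
\end{theorem}

\begin{remark}
For $\ell_\infty$ perturbations, $\eps_c=(1-2\eta)\sqrt{\pi n/2}\,M^2/d$. Because the result is uniform in $t$, early stopping changes neither the critical radius nor the leading term of the exponent.
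\end{remark}

Our last result removes the condition $\eps\|\mu\|_q\le M^2/C$, which Theorem~\ref{thm:std} shares with \citet{chen}.

\begin{theorem}[Standard Risk under Large Perturbations]\label{thm:large}
Let $\xi\sim N(0,I_d)$, with arbitrary label noise, and let $p\in[2,\infty]$. If $nM^4\ge Cd$ and $\eps\le d^{1/p}/(C\sqrt n)$, then with probability at least $1-\delta$ we have $\theta_\infty\ne0$ and $R(\theta_\infty)\le\eta+\exp(-cS^2)$.
\end{theorem}

\begin{remark}
Let $p=\infty$, $\mu=M\one/\sqrt d$, $nM^2\ll d\ll nM^4$ and $\eps=1/(C\sqrt n)$. Then $\eps\gg\|\mu\|_\infty$, so the adversary can turn either class into the other. The classifier trained against this adversary nevertheless has standard risk tending to $\eta$, with the same bound as at $\eps=0$.
\end{remark}

\section{Proof of the Main Results}

The argument rests on three lemmas, proved in Appendix~\ref{app:lemmas}. We fix $\tau=\Delta^2/100$, and for $\theta\ne0$ we write
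\[
X(\theta)=\frac{\mu^\top\theta}{\|\theta\|_2},\qquad Y(\theta)=\frac{\eps\|\theta\|_q}{\|\theta\|_2}\in[0,\beps].
\]

\noindent\textbf{Uniform properties of the training data.} We control all weighted sums of the noise vectors at once. No bounds on pairwise inner products are needed.

\begin{lemma}\label{lem:data}
There are constants $C_0,C_1$ and an event $\cE$ of probability at least $1-\delta/2$, not depending on $\eps$, on which $m\le(1/2-\Delta)n$ and the following hold for all $\lambda\in\RR^n$, $a\in\RR$ and $e\in\RR^d$:
\begin{align}
\big|\,\|\Xi^\top\lambda\|_2-\sqrt d\,\|\lambda\|_2\big|&\le C_0\sqrt n\,\|\lambda\|_2\le\tfrac\tau2\sqrt d\,\|\lambda\|_2,\label{eq:E1}\\
\|a\mu+\Xi^\top\lambda-e\|_2&\ge(1-\tau)\sqrt d\,\|\lambda\|_2-C_1d^{1/2-1/p}\|e\|_p,\label{eq:E2}\\
|\mu^\top\Xi^\top\lambda|&\le C_0M\min\big\{\sqrt n\,\|\lambda\|_2,\ \sqrt{\log(n/\delta)}\,\|\lambda\|_1\big\},\label{eq:E3}\\
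\|\Xi^\top\lambda\|_q&\le C_0(\omega_q+\kappa_p\sqrt n)\|\lambda\|_2.\label{eq:E4}
\end{align}
\end{lemma}

\noindent\textbf{Deterministic properties of the iterates.} The next lemma is all that the risk bounds use about the algorithm.

\begin{lemma}\label{lem:iter}
For every $t$, the vector $\theta_t$ is a positive multiple of some $v=Z^\top\lambda-e$, with $\lambda\in\Sigma_n$ and $\|e\|_p\le\eps$, such that
\begin{equation}\label{eq:norm}
\|v\|_2\le\|\bar z\|_2+\rho_t
\end{equation}
and, whenever the right-hand side below is positive,
\begin{equation}\label{eq:key}
\frac{\bar z^\top v}{\|v\|_2}-Y(v)\ge(1-\tau)\|v\|_2-2\rho_t .
\end{equation}
\end{lemma}

\noindent\textbf{The weight of the mislabeled examples.} \citet{chatterji} and \citet{chen} argue that all examples have comparable losses, so that the mislabeled ones carry little weight. We allow them to carry a large weight. In that case $\lambda$ is far from uniform, so $v$ is long by \eqref{eq:E2}. Inequality \eqref{eq:key} then forces $v$ to have a large adversarial margin on the population.

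\begin{lemma}\label{lem:dich}
On $\cE$, let $t$ satisfy \eqref{eq:H}, let $v,\lambda,e$ be as in Lemma~\ref{lem:iter}, and put $\nu=M+\sqrt{d/n}+\rho_t$. For a constant $C_2\ge1$,
\begin{equation}\label{eq:basic}
\|v\|_2\le2\nu,\qquad\|\lambda\|_2\le C_2\nu/\sqrt d,\qquad|\mu^\top\Xi^\top\lambda|\le\Delta M^2/4 .
\end{equation}
Moreover, one of the following alternatives holds:
\begin{enumerate}
\item[(A)] $m\ge1$, $\|v\|_2\ge5\tau\sqrt{d/m}$ and $X(v)-Y(v)\ge5\tau\sqrt{d/m}$;
\item[(B)] $a(\lambda)\ge\Delta$ and $\mu^\top v\ge\frac34\Delta M^2-\mu^\top e$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Completing the proofs.} Splitting on the event $y=\tilde y$ and applying Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:risk}
R(\theta)\le\eta+e^{-cX^2}\ \text{ if }X\ge0,\qquad R_\eps(\theta)\le\eta+e^{-c(X-Y)^2}\ \text{ if }X\ge Y,
\end{equation}
where $X=X(\theta)$ and $Y=Y(\theta)$. In the Gaussian model with independent flips we have the exact formulas
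\begin{equation}\label{eq:exact}
R(\theta)=\eta+(1-2\eta)\Phi(-X),\qquad R_\eps(\theta)=(1-\eta)\Phi(Y-X)+\eta\Phi(Y+X).
\end{equation}
Since $\Phi(Y+X)\ge1-\Phi(Y-X)$, the second formula implies
\begin{equation}\label{eq:sandwich}
(1-2\eta)\Phi(Y-X)\le R_\eps(\theta)-\eta\le\Phi(Y-X).
\end{equation}
Unless stated otherwise we work on $\cE$, with $v,\lambda,e$ as in Lemma~\ref{lem:iter}.

\begin{proof}[Proof of Theorem~\ref{thm:std}]
Under (A), $X(v)\ge5\tau\sqrt{d/m}$. Under (B), we use $|\mu^\top e|\le\eps\|\mu\|_q\le\Delta M^2/4$ to get $\mu^\top v\ge\Delta M^2/2$. Hence $v\ne0$ and $X(v)\ge\Delta M^2/(4\nu)$. The claim follows from \eqref{eq:risk} and $\nu^2\le3(M^2+d/n+\rho_t^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
For each $t$ in the statement, $\rho_t\le\beps\le M/C$ and $\rho_t\le C^{-1}\sqrt{d/m}$. As $M\ge C$, Lemma~\ref{lem:dich} applies. Under (A), $X(v)-Y(v)\ge5\tau S$.

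Suppose (B) holds. By \eqref{eq:basic}, $\|\lambda\|_2\le C_2(2M/\sqrt d+1/\sqrt n)$. We combine this with \eqref{eq:split}, \eqref{eq:E4}, $\eps\|e\|_q\le\beps\|e\|_2\le\beps^2$ and $\eps\omega_q\le\beps\sqrt d$ to obtain
\begin{align*}
\eps\|v\|_q&\le\beps M+C_0(\eps\omega_q+\beps\sqrt n)\|\lambda\|_2+\beps^2\\
&\le\beps M+C_0C_2\Big(2\beps M+\frac{\eps\omega_q}{\sqrt n}+\beps(2M+1)\Big)+\beps^2\le\frac{\Delta M^2}4 .
\end{align*}
The last step uses $\beps\le M/C$ and $\eps\omega_q\le\sqrt nM^2/C$. Also $|\mu^\top e|\le\beps M\le\Delta M^2/4$, so $\mu^\top v-\eps\|v\|_q\ge\Delta M^2/4$. Therefore $v\neq0$ and $X(v)-Y(v)\ge\Delta M^2/(8\nu)\ge cS$. In both cases \eqref{eq:risk} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $m\ge1$, let $\zeta=m^{-1}\sum_{i\in\cN}y_i\xi_i$. If $\theta$ interpolates, averaging $z_i^\top\theta>0$ over $i\in\cN$ gives
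\begin{equation}\label{eq:noisyavg}
\mu^\top\theta<\zeta^\top\theta .
\end{equation}

(i) We always have $X(v)\le M$, and \eqref{eq:noisyavg} with \eqref{eq:E1} gives $X(v)\le2\sqrt{d/m}$. Suppose $M\le\sqrt{d/n}$. Then \eqref{eq:E2} and $\|\lambda\|_2\ge n^{-1/2}$ give $\|v\|_2\ge\frac12\sqrt{d/n}$. By \eqref{eq:basic}, $\mu^\top v\le M^2+\Delta M^2/4+\eps\|\mu\|_q\le2M^2$. Hence $X(v)\le4\sqrt{n/d}\,M^2$. If $M>\sqrt{d/n}$, this inequality follows from $X(v)\le M$. Altogether $X(v)\le6S$. Now use \eqref{eq:exact} and $\Phi(-u)\ge ce^{-u^2}$ for $u\ge0$.

(ii) Take $\mu=M_0\one/\sqrt d$ if $p\ge2$, and $\mu=(M_0,0,\dots,0)$ otherwise. Then $\|\mu\|_p=M_0/\kappa_p\le\eps$. The adversary can replace $x$ by $\xi$, which is independent of the uniform label $y$.

(iii) We use the Bayesian argument of \citet{schmidt}. Draw $\mu\sim N(0,\sigma^2I_d)$ with $\sigma^2=M_0^2/d$, and reveal the clean training labels to the learner. The posterior of $\mu$ is Gaussian, and its mean $\hat\mu$ has law $N(0,\frac{n\sigma^4}{1+n\sigma^2}I_d)$. Thus $\EE\|\hat\mu\|_p\le\sqrt n\sigma^2\omega_p\le\eps/k$, and $\|\hat\mu\|_p\le\eps$ with probability at least $1-1/k$. On that event the adversary may replace a test point by $x-\tilde y\hat\mu=\tilde y(\mu-\hat\mu)+\xi$. Given the training data, $\mu-\hat\mu$ is symmetric, so this point is independent of $y$. The adversarial risk averaged over the prior is therefore at least $(1-1/k)/2$. Finally, $\|\mu\|_2\notin[M_0/2,2M_0]$ has prior probability at most $2e^{-cd}$.

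(iv) Given $m$, we have $\zeta\sim N(0,I_d/m)$. By Markov's inequality, $\|\zeta\|_p\le\eps$ with probability at least $1-1/k$. On that event \eqref{eq:noisyavg} gives $X(\theta)<Y(\theta)$, and \eqref{eq:sandwich} gives $R_\eps(\theta)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The hypotheses imply $M\to\infty$, $d/n\to\infty$ and $M=o(\sqrt{d/n})$. They also imply $\beps=o(M)$. This is assumed for $p<2$. For $p\ge2$ we have $\omega_q\ge\sqrt{2/\pi}\,\kappa_p\sqrt d$, so $\beps=O(\sqrt{n/d}\,M^2)=o(M)$. Take $\delta=1/n$. All estimates below are uniform in $t$.

By \eqref{eq:split} and \eqref{eq:E1},
\[
\|v\|_2=(1+o(1))\sqrt d\,\|\lambda\|_2+o(\sqrt{d/n}),\qquad\|\bar z\|_2=(1+o(1))\sqrt{d/n}.
\]
Together with \eqref{eq:norm} and $\|\lambda\|_2\ge n^{-1/2}$, this yields
\[
\|v\|_2=(1+o(1))\sqrt{d/n},\qquad\|\lambda-\one/n\|_2^2=\|\lambda\|_2^2-1/n=o(1/n).
\]
In particular $\theta_\infty\ne0$. By Cauchy--Schwarz, $a(\lambda)=1-2m/n+o(1)$, and $m/n\to\eta$ in probability. Hence \eqref{eq:E3} gives
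\[
\mu^\top v=a(\lambda)M^2+O(M)+O(\beps M)=(1-2\eta+o(1))M^2 .
\]
Next, by \eqref{eq:E4} and $\eps\omega_q=O(\sqrt nM^2)$,
\[
\big|\,\eps\|v\|_q-\eps\|\Xi^\top\one/n\|_q\big|\le\beps M+\beps^2+C_0(\eps\omega_q+\beps\sqrt n)\|\lambda-\one/n\|_2=o(M^2).
\]
The labels are independent of the noise vectors, so $\Xi^\top\one/n$ has the law of $g/\sqrt n$. The norm $\|\cdot\|_q$ is $\kappa_p$-Lipschitz. By Lemma~\ref{lem:tail}, $\eps\|\Xi^\top\one/n\|_q$ is within $\beps$ of $\eps\omega_q/\sqrt n$ with probability at least $1-2e^{-n/2}$. Thus $\eps\|v\|_q=(\chi+o(1))(1-2\eta)M^2$.

We have shown that $X(v)=(1+o(1))S_0$ and $Y(v)=(\chi+o(1))S_0$, where $S_0\to\infty$. The theorem follows from \eqref{eq:exact}, \eqref{eq:sandwich} and $\log\Phi(-u)\sim-u^2/2$ as $u\to\infty$.
\end{proof}

For Theorem~\ref{thm:large}, H\"older's inequality is too weak a bound on $\mu^\top e$. The following lemma, also proved in Appendix~\ref{app:lemmas}, replaces it. Let $\Pi$ be the Euclidean projection onto $\{e:\|e\|_p\le\eps\}$.

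\begin{lemma}\label{lem:proj}
Under the conditions of Theorem~\ref{thm:large}, the following holds on $\cE$, outside an event of probability at most $e^{-n}$. For all $a\in[0,1]$ and all $\lambda\in\RR^n$ with $1\le\sqrt n\|\lambda\|_2\le3C_2$,
\[
\mu^\top\Pi(a\mu+\Xi^\top\lambda)\le\Delta M^2/4 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Here $\rho_\infty=\beps\le C^{-1}\sqrt{d/n}$ and $M^4\ge Cd/n\ge C^2$. For large $C$, condition \eqref{eq:H} thus holds with the constant required there. If $M\ge\sqrt{d/n}$, then $\eps\|\mu\|_q\le\beps M\le M^2/C$, and Theorem~\ref{thm:std} gives the claim.

Otherwise $\nu\le3\sqrt{d/n}$, so $1\le\sqrt n\|\lambda\|_2\le3C_2$. Under (A), $X(v)\ge5\tau S$. Under (B), the minimality of $\|v\|_2$ over $Q$ forces $e=\Pi(Z^\top\lambda)$. Lemma~\ref{lem:proj} then gives $\mu^\top v\ge\Delta M^2/2$, so $v\ne0$ and $X(v)\ge\Delta M^2/(4\nu)\ge cS$. Apply \eqref{eq:risk}.
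\end{proof}

\section{Conclusions and Future Work}

On sub-Gaussian mixtures, adversarial training overfits benignly with exponent of order $S^2$ for radii up to order $\eps^\star$, and Theorem~\ref{thm:lower} shows that both quantities are essentially optimal. Three cases are left open. For $p\in\{1,\infty\}$, the upper and lower bounds on the best radius among all linear interpolators differ by up to $\sqrt{\log d}$. For $p<2$ and $M^2>d/m$, we reach the optimal radius only for $\theta_\infty$. Theorem~\ref{thm:large} is likewise proved only for $\theta_\infty$. It would also be interesting to find an analogue of \eqref{eq:key} for neural networks.

\appendix

\section{Comparison with Chen, Cao and Gu}\label{app:compare}

\citet{chen} assume that $p<\infty$, $\eta\le1/C$, $d\ge C\max\{nM^2,n^2\log(n/\delta)\}$ and $M^2\ge C\max\{\log(n/\delta),\eps\|\mu\|_q\}$. They also require $\eps$ to be at most a constant and at most the $\ell_p$ margin $\bar\gamma$ of the sample. Their step sizes are at most $1/(Cdn)$, which implies Assumption~\ref{as:step} in view of their bounds $L(\theta_t)\le2n$ and $B^2=O(d)$. For large $t$ they state
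\[
R_\eps(\theta_t)\le\eta+\exp\Big(-C'\Big[\frac{M^2-4\eps\|\mu\|_q}{(C''+\eps)\sqrt d}-\frac{C'''M\log n}{\log t}-\beps\Big]^2\Big),
\]
together with the same bound for $R(\theta_t)$ without the term $\beps$. The underlying tail inequality requires the bracket to be positive.

For the adversarial risk, positivity forces $\beps=O(M^2/\sqrt d)$. Since $nM^2\le d$, this gives $\eps=O(\eps^\star/\sqrt n)$ and $\beps=O(\sqrt d/n)$. Theorem~\ref{thm:adv} therefore covers their entire range, with exponent of order $nM^4/d$ in place of $M^4/d$.

For the standard risk, the exponent in Theorem~\ref{thm:std} is of order $M^4/(d/n+\rho_t^2)$ in their regime. It is never of smaller order than theirs, because $\rho_t\le\eps\sqrt d$. Their hypotheses imply ours when $p\le2$. When $p>2$ we require $\eps\le d^{1/p}/(C\sqrt m)$ in place of $\eps\le\bar\gamma$. To compare the two, let $1\le m\le n/2$, and let $\lambda$ spread mass $1/2$ uniformly on $\cN$ and mass $1/2$ uniformly on its complement. Then $\bar\gamma\le\|Z^\top\lambda\|_p=\|\Xi^\top\lambda\|_p$. Under independent flips the expectation of this norm, given $m$, is $O(\sqrt p\,d^{1/p}/\sqrt m)$. In that model Theorem~\ref{thm:std} thus omits only radii within a $p$-dependent constant factor of $\bar\gamma$.

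\section{Proof of Key Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:data}}

By Hoeffding's inequality, $m\le(1/2-\Delta)n$ except with probability $e^{-2\Delta^2n}$. In the other claims the signs $y_i$ can be absorbed into $\lambda$. We may therefore assume that $\Xi$ has rows $\xi_i^\top$, so that its entries are independent.

Inequality \eqref{eq:E1} is Lemma~\ref{lem:matrix}(a) with $u=\sqrt n$, together with $d\ge Cn$. Lemma~\ref{lem:matrix}(b) with $u=\sqrt n$ and $T=\{\mu\}$ gives the first bound in \eqref{eq:E3}. The second holds except with probability $\delta/4$, by Lemma~\ref{lem:tail} and a union bound over the variables $\pm\mu^\top\xi_i$. For \eqref{eq:E4}, note that $\|\Xi^\top\lambda\|_q\le\|\lambda\|_2\sup_{\|w\|_p\le1}\|\Xi w\|_2$. Now apply Lemma~\ref{lem:matrix}(b) to the unit $\ell_p$ ball, which has radius $\kappa_p$ and Gaussian complexity $\omega_q$.

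To prove \eqref{eq:E2}, let $k=\lceil c_1d\rceil$ for a small constant $c_1\in(0,1)$. For $J\subset\{1,\dots,d\}$ with $|J|=k$, let $P_J$ be the orthogonal projection onto the span of $\mu$ and the coordinate vectors indexed by $J$. The unit ball of this span has Gaussian complexity at most $\sqrt{k+1}$. Apply Lemma~\ref{lem:matrix}(b) with $u^2=n+k\log(3d/k)$, and take a union bound over the at most $(3d/k)^k$ sets $J$. Except with probability $2e^{-n}$,
\[
\max_J\|P_J\Xi^\top\|_{\rm op}\le C_K'\big(\sqrt n+\sqrt{k\log(3d/k)}\big)\le\tfrac\tau2\sqrt d,
\]
where $C_K'$ depends only on $K$, and we choose first $c_1$ small and then $C$ large. Combined with \eqref{eq:E1}, this gives $\|(I-P_J)\Xi^\top\lambda\|_2\ge(1-\tau)\sqrt d\|\lambda\|_2$ for every $J$.

Given $e$, let $J$ index its $k$ entries of largest absolute value. Since $I-P_J$ annihilates $\mu$ and the restriction $e_J$,
\[
\|a\mu+\Xi^\top\lambda-e\|_2\ge(1-\tau)\sqrt d\,\|\lambda\|_2-\|e_{J^c}\|_2 .
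\]
If $p\ge2$, then $\|e_{J^c}\|_2\le d^{1/2-1/p}\|e\|_p$. If $p<2$, we use Stechkin's estimate. Each entry outside $J$ is at most $k^{-1/p}\|e\|_p$ in absolute value, so
\[
\|e_{J^c}\|_2^2\le(k^{-1/p}\|e\|_p)^{2-p}\|e\|_p^p\le c_1^{-1}d^{1-2/p}\|e\|_p^2 .
\]
This proves \eqref{eq:E2} with $C_1=c_1^{-1/2}$. The failure probabilities sum to at most $e^{-2\Delta^2n}+8e^{-n}+\delta/4\le\delta/2$. \qed

\subsection{Proof of Lemma~\ref{lem:iter}}

For $t=\infty$, take $v=\theta_\infty$. Since $\bar z\in Q$, we have $\|v\|_2\le\|\bar z\|_2$. If $v\ne0$, then
\[
\|v\|_2=\min_i\frac{z_i^\top v}{\|v\|_2}-Y(v)\le\frac{\bar z^\top v}{\|v\|_2}-Y(v),
\]
which implies \eqref{eq:key}.

Now let $t$ be finite. Define $f(\theta)=\log(n^{-1}\sum_ie^{-z_i^\top\theta})$, and let $\lambda(\theta)\in\Sigma_n$ have coordinates proportional to $e^{-z_i^\top\theta}$. Then $\nabla f(\theta)=-Z^\top\lambda(\theta)$. The Hessian of $f$ is the covariance matrix of the $z_i$ under $\lambda(\theta)$, so $0\preceq\nabla^2f\preceq B^2I$. With $h_s=\alpha_sL(\theta_s)\le\tau/B^2$, the update \eqref{eq:gd} becomes
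\[
\theta_{s+1}=\theta_s+h_sb_s,\qquad b_s=-\nabla f(\theta_s)-\eps u_s\in Q .
\]
Let $H=\sum_{s<t}h_s$ and $v=\theta_t/H$. Then $v\in Q$ by convexity, which gives $\lambda$ and $e$.

The map $\theta\mapsto\theta-h_s\nabla f(\theta)$ has a symmetric Jacobian with spectrum in $[0,1]$, so it is $1$-Lipschitz. It sends $0$ to $h_s\bar z$. Hence $\|\theta_{s+1}\|_2\le\|\theta_s\|_2+h_s(\|\bar z\|_2+\beps)$, and summing over $s$ proves \eqref{eq:norm}.

By smoothness, $\nabla f(\theta_s)=-b_s-\eps u_s$ and $\|\eps u_s\|_2\le\beps$, we have
\begin{equation}\label{eq:descent}
f(\theta_s)-f(\theta_{s+1})\ge h_s\big((1-\tau)\|b_s\|_2^2-\beps\|b_s\|_2\big).
\end{equation}
Note that $f(0)=0$, and $f(\theta_t)\ge-\bar z^\top\theta_t$ by Jensen's inequality. Put $V=H^{-1}\sum_{s<t}h_s\|b_s\|_2$. Then $V\ge\|v\|_2$ and $H^{-1}\sum_{s<t}h_s\|b_s\|_2^2\ge V^2$. Summing \eqref{eq:descent} and dividing by $H$ gives
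\[
\bar z^\top v\ge V\big((1-\tau)V-\beps\big).
\]
If $(1-\tau)\|v\|_2>2\beps$, the right-hand side is at least $\|v\|_2((1-\tau)\|v\|_2-\beps)$. Dividing by $\|v\|_2$ and using $Y(v)\le\beps$ proves \eqref{eq:key}. \qed

\subsection{Proof of Lemma~\ref{lem:dich}}

Write $r=\|\lambda\|_2$ and $\rho=\rho_t$. By \eqref{eq:split} and \eqref{eq:E1},
\begin{equation}\label{eq:zbar}
\|\bar z-(1-2m/n)\mu\|_2\le(1+\tau)\sqrt{d/n}.
\end{equation}
So \eqref{eq:norm} gives $\|v\|_2\le2\nu$. Since $d^{1/2-1/p}\eps\le\rho$, inequality \eqref{eq:E2} gives
\begin{equation}\label{eq:vlower}
\|v\|_2\ge(1-\tau)\sqrt d\,r-C_1\rho .
\end{equation}
Hence $r\le C_2\nu/\sqrt d$ with $C_2=2(2+C_1)$. By \eqref{eq:E3},
\[
|\mu^\top\Xi^\top\lambda|\le C_0M\min\Big\{C_2\big(M\sqrt{n/d}+1+\rho\sqrt{n/d}\big),\ \sqrt{\log(n/\delta)}\Big\}.
\]
This is at most $\Delta M^2/4$ by $d\ge Cn$ and the second condition in \eqref{eq:H}. This proves \eqref{eq:basic}. If $a(\lambda)\ge\Delta$, then (B) follows from \eqref{eq:split} and \eqref{eq:basic}.

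Suppose $a(\lambda)<\Delta$. Then $\sum_{i\in\cN}\lambda_i>(1-\Delta)/2\ge m/n+\Delta/2$, and in particular $m\ge1$. By Cauchy--Schwarz,
\[
r^2-\frac1n=\|\lambda-\one/n\|_2^2\ge\frac1m\Big(\sum_{i\in\cN}(\lambda_i-1/n)\Big)^2\ge\frac{\Delta^2}{4m}.
\]
The function $x\mapsto\sqrt{x+\Delta^2/(4m)}-\sqrt x$ is decreasing and $1/n\le1/m$. Therefore
\[
r-\frac1{\sqrt n}\ge\frac{\sqrt{1+\Delta^2/4}-1}{\sqrt m}\ge\frac{10\tau}{\sqrt m}.
\]
The first condition in \eqref{eq:H} gives $(C_1+2)\rho\le\tau\sqrt{d/m}$. Using \eqref{eq:vlower} and $\sqrt{d/n}\le\sqrt{d/m}$, we obtain
\begin{align*}
(1-\tau)\|v\|_2-2\rho&\ge(1-2\tau)\Big(\sqrt{d/n}+10\tau\sqrt{d/m}\Big)-\tau\sqrt{d/m}\\
&\ge(1+\tau)\sqrt{d/n}+5\tau\sqrt{d/m}.
\end{align*}
This proves the bound on $\|v\|_2$ in (A), and shows that \eqref{eq:key} applies. Combining \eqref{eq:key} with \eqref{eq:zbar} gives
\[
(1-2m/n)X(v)-Y(v)\ge5\tau\sqrt{d/m}.
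\]
Since $0<1-2m/n\le1$, we must have $X(v)>0$, and (A) follows. \qed

\subsection{Proof of Lemma~\ref{lem:proj}}

We may assume $\eps>0$.

\emph{Step 1: the expectation.} Fix $a\in[0,1]$ and $r>0$, and let $\psi=a\mu+rg$. We claim that
\begin{equation}\label{eq:mean}
\EE\,\mu^\top\Pi(\psi)\le\Big(\frac{5\beps}{r\sqrt d}+e^{-cd}\Big)M^2 .
\end{equation}
The $\ell_p$ ball is invariant under sign changes of the coordinates. Hence $\Pi(\psi)_j=\sign(\psi_j)\pi_j$, where $\pi_j\in[0,|\psi_j|]$ depends only on $|\psi|=(|\psi_1|,\dots,|\psi_d|)$. For $p<\infty$, the optimality conditions read $\pi_j+\beta\pi_j^{p-1}=|\psi_j|$, with one multiplier $\beta\ge0$ common to all $j$. For $p=\infty$, we have $\pi_j=\min\{|\psi_j|,\eps\}$. As $p\ge2$, in both cases $\pi_j=\phi(|\psi_j|)$ for a common nondecreasing concave function $\phi$ with $\phi(0)=0$. Consequently
\[
\pi_j\le\pi_l\max\{1,|\psi_j|/|\psi_l|\}\qquad\text{whenever }\psi_l\ne0 .
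\]

Let $G_j$ be the event that $|\psi_l|\ge r/2$ for at least $d/2$ indices $l\ne j$. This event is independent of $\psi_j$. Since $\PP[|\psi_l|<r/2]\le(2\pi)^{-1/2}<0.4$ and $d$ is large, Hoeffding's inequality gives $\PP[G_j^c]\le e^{-cd}$. Because $\sum_l\pi_l^2\le\beps^2$, on $G_j$ one of these indices has $\pi_l\le\beps\sqrt{2/d}$. Thus
\[
\pi_j\le\bar\pi_j:=\beps\sqrt{2/d}\,\big(1+2|\psi_j|/r\big)+|\psi_j|\,\one_{G_j^c}.
\]
Both $\pi_j$ and $\bar\pi_j$ are functions of $|\psi|$, and
\[
\EE\big[\mu_j\sign(\psi_j)\,\big|\,|\psi|\big]=\mu_j\tanh(a\mu_j|\psi_j|/r^2)\ge0 .
\]
We may therefore replace $\pi_j$ by $\bar\pi_j$ inside the expectation:
\[
\EE[\mu_j\Pi(\psi)_j]\le\beps\sqrt{2/d}\,\Big(\mu_j\EE\sign(\psi_j)+\frac{2a\mu_j^2}r\Big)+a\mu_j^2\,\PP[G_j^c].
\]
Finally, $\mu_j\EE\sign(\psi_j)=|\mu_j|\,\PP[|g_j|\le a|\mu_j|/r]\le\mu_j^2/r$. Summing over $j$ proves \eqref{eq:mean}.

\emph{Step 2: uniformity.} The shell $\Lambda=\{\lambda:1\le\sqrt n\|\lambda\|_2\le3C_2\}$ is invariant under sign changes, so we may again take $\Xi$ to have rows $\xi_i^\top$. For fixed $\lambda\in\Lambda$, the vector $\Xi^\top\lambda$ has the law of $rg$ with $r=\|\lambda\|_2\ge n^{-1/2}$. The right-hand side of \eqref{eq:mean} is then at most $(5/C+e^{-cd})M^2$.

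Choose a $d^{-1/2}$-net of $\Lambda$, contained in $\Lambda$, with at most $(1+6C_2\sqrt{d/n})^n$ points. Choose also a $(\Delta/20)$-net of $[0,1]$ of constant size. The function $g\mapsto\mu^\top\Pi(a\mu+rg)$ is $(3C_2M/\sqrt n)$-Lipschitz. By Lemma~\ref{lem:tail} and a union bound, except with probability $e^{-n}$, it exceeds its mean by at most $C_3M\sqrt{\log(d/n)}$ at every pair of net points.

Since $\Pi$ is $1$-Lipschitz and $\|\Xi\|_{\rm op}\le2\sqrt d$ on $\cE$, passing from the nets to arbitrary $(a,\lambda)$ costs at most $\Delta M^2/20+2M$. Using $d/n\le M^4$, we conclude that
\[
\mu^\top\Pi(a\mu+\Xi^\top\lambda)\le\Big(\frac5C+e^{-cd}+\frac\Delta{20}\Big)M^2+2M+2C_3M\sqrt{\log M}.
\]
As $M^2\ge C$ and $d\ge C$, this is at most $\Delta M^2/4$ for large $C$. \qed

\subsection{Proof of Proposition~\ref{prop:fit}}

Work on $\cE$, and let $\gamma_0=\min_{\lambda\in\Sigma_n}\|Z^\top\lambda\|_2$. By \eqref{eq:E2}, $\gamma_0\ge(1-\tau)\sqrt{d/n}$. Apply Lemma~\ref{lem:dich} with $\eps=0$ and $t=\infty$, so that $\|v\|_2=\gamma_0$. It gives either $\gamma_0\ge5\tau\sqrt{d/m}$ or $\gamma_0\ge\mu^\top v/M\ge3\Delta M/4$. Hence $\gamma_0\ge c\Gamma$. Returning to the given $\eps$, we have $\beps\le\gamma_0/8$ for large $C$.

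Suppose $L(\theta_s)\le n$, which is true for $s=0$. Then $h_s=\alpha L(\theta_s)\le1/(CB^2)$, so \eqref{eq:descent} holds at step $s$. Moreover $\|b_s\|_2\ge\gamma_0-\beps\ge7\gamma_0/8$. Since $\log L(\theta)=\log n+f(\theta)+\eps\|\theta\|_q$,
\[
\log L(\theta_s)-\log L(\theta_{s+1})\ge h_s\|b_s\|_2\big((1-\tau)\|b_s\|_2-2\beps\big)\ge h_s\gamma_0^2/2 .
\]
Thus $L(\theta_{s+1})\le n$, and Assumption~\ref{as:step} follows by induction. Using $e^x\ge1+x$, the same display gives $1/L(\theta_{s+1})\ge1/L(\theta_s)+\alpha\gamma_0^2/2$, which yields the stated bound. Once $L(\theta_t)<1$, every training example has positive adversarial margin. \qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:matrix}
Let $A\in\RR^{n\times d}$ have independent entries with mean $0$, variance $1$ and sub-Gaussian norm at most $K$. There is a constant $C_K$ such that, for every $u\ge0$, each of the following holds with probability at least $1-2e^{-u^2}$.
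\begin{enumerate}
\item[(a)] \citep[Theorem 4.6.1]{vershynin} For all $\lambda\in\RR^n$,
\[
\big|\,\|A^\top\lambda\|_2-\sqrt d\,\|\lambda\|_2\big|\le C_K(\sqrt n+u)\|\lambda\|_2 .
\]
\item[(b)] \citep{liaw} For a fixed bounded set $T\subset\RR^d$, with radius $r_T=\sup_{w\in T}\|w\|_2$ and Gaussian complexity $\gamma_T=\EE\sup_{w\in T}|g^\top w|$,
\[
\sup_{w\in T}\big|\,\|Aw\|_2-\sqrt n\,\|w\|_2\big|\le C_K(\gamma_T+u\,r_T).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Sub-Gaussian tails and Gaussian concentration]\label{lem:tail}
For every unit vector $w$ and $u\ge0$, we have $\PP[w^\top\xi\ge u]\le e^{-cu^2}$, where $c>0$ depends only on $K$ \citep[Chapter 2]{vershynin}. If $F:\RR^d\to\RR$ is $\ell$-Lipschitz, then $\PP[F(g)-\EE F(g)\ge u]\le e^{-u^2/(2\ell^2)}$ \citep[Theorem 5.6]{blm}.
\end{lemma}

\end{document}
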